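# Depth-1 Neural Networks for Multiplication and Related Problems in Redundant Number Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

A threshold circuit of polynomial size and polynomially bounded weights needs three layers to multiply two binary numbers, and Siu and Roychowdhury showed that three are enough. We ask whether these layers are a cost of multiplication or of binary notation. We allow any number system, provided that results are written in the same system as operands, so that operations can be chained indefinitely.

We prove that every ring with at most $2^n$ elements has a redundant number system in which multiplication, the multiply-add $xy+z$, and iterated addition each take a *single* layer. Conversion to and from binary takes three layers. Modulo any $M\le 2^n$, one-layer addition and multiplication are possible with $O(n^{1+\varepsilon})$ wires. One layer also suffices for all four fixed-point operations, with error at most $2^{-n}$ per operation. With gates of fan-in 2, addition and multiplication modulo $M$ can both be done in depth $O(\log^* n)$.

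Redundancy is essential. Over all nonredundant systems, the optimal depth of multiply-add modulo $M$ is 2 if the prime powers dividing $M$ are polynomially bounded in $n$, and 3 otherwise. All circuits are nonuniform.

## 1 Introduction

A feedforward neural network with binary neurons is a *threshold circuit*: each gate compares a weighted sum of its inputs with a constant. The gates of one layer work simultaneously, so the number of layers, or *depth*, measures time. Arithmetic is one of the few areas in which the least possible depth of such networks is known exactly.

A network receives strings rather than numbers, however, and a depth bound concerns an operation together with a notation. A machine that performs a long calculation need not keep its intermediate results in binary. It needs a format of fixed length in which the output of any operation is a valid input to the next. This requirement excludes the trivial multiplier that returns its two operands as a name for their product. We study how many layers an operation needs when the designer may choose the format.

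## 2 Related Work

For binary notation, polynomial size and polynomially bounded weights, Hajnal et al. [9] proved that multiplication needs depth 3. Siu and Roychowdhury [18] matched this bound, using a simulation of Goldmann, Håstad and Razborov [8]. They also obtained depth 2 for iterated addition, depth 3 for division and powering, and depth 4 for multiple product.

Other notations have a long history. Winograd [20, 21] and Spira [19] proved bounds that hold whenever each result has only one representation. For example, gates of fan-in 2 then need depth $\Omega(\log n)$ to add or multiply modulo $2^n$. Yao [22] asked whether some representation makes all arithmetic operations cheap in the area–time model of VLSI.

Redundant systems, such as carry-save form and the signed digits of Avizienis [1], escape Winograd's bound for addition. For multiplication, the signed-digit threshold networks of Cotofana and Vassiliadis [5] still have depth 3. Residue number systems [7] speed up both operations when the modulus is a product of small coprime factors. Other moduli call for a separate reduction step [4, 11]. These results leave the following question: *If the number system may be chosen freely, how many layers of threshold gates are needed to add and multiply in it?*

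Our main result is that one layer is enough, for every finite ring. We also determine the optimal depth of multiply-add over all nonredundant systems. Modulo $2^n$ or an $n$-bit prime, with polynomial size and weights, the outcome is as follows.

| Number system | Optimal depth of $xy+z$ |
|---|---|
| binary | 3 |
| best nonredundant system | 3 (Theorem 5) |
| best system with $o(n/\log^3 n)$ representations per number | 3 (Theorem 6) |
| best system | 1 (Theorem 1) |

The construction starts from a feature of the multiplier in [18]. If its bottom AND gates are widened, the same three layers can evaluate a polynomial of any fixed degree. In particular, *three layers can perform three nested operations.* We turn this average cost of one layer into a cost of exactly one layer for every operation. The method is related to retiming [14] and to look-ahead pipelining of linear recurrences [17]. Those techniques transform a given data-flow graph, whereas our circuits must work for every future use of their outputs.

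The results are asymptotic and the constants are large, especially in Theorem 3. They are not proposals for hardware.

## 3 Main Results

Networks are layered, and gates of fan-in 1 and 0 supply copies and constants. The *size* counts inputs, gates and wires. A network is *small* if its size and its integer weights are polynomially bounded in $n$, so small networks of depth $d$ form the class $\widehat{LT}_d$ of [18]. Throughout, $n\ge2$, rings have an identity $1\neq0$, and $[\cdot]$ denotes an indicator.

**Definition 1** A *number system* for a set $A$ is a set of *codewords* in $\{0,1\}^\ell$ together with a map onto $A$, giving the *value* of each codeword. Its *length* is $\ell$. It is *nonredundant* if the map is one-to-one. A network *computes* an operation in the system if, given any codewords for admissible operands, it outputs a codeword for the result.

**Definition 2** Let $A$ be a set of bit strings of equal length, with a fixed number of possibly partial operations of arity $r\ge2$. One of the operations is $\mathrm{copy}(x_1,\dots,x_r)=x_1$. A *$k$-expression* is a complete $r$-ary tree of height $k$, with an element of $A$ at each leaf and an operation label at each inner node, such that all its operations are defined. A *$k$-evaluator* is a network that maps the leaves and labels of every $k$-expression to its value.

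The first lemma says that an average cost of $d$ layers per level of an expression can be achieved one operation at a time. A codeword holds $k$ unfinished computations of the same number, each at a different stage.

**Lemma 1** Suppose that $A$ has a $k$-evaluator $C$ of depth $dk$ and size $s$. Then $A$ has a number system in which every operation has depth $d$. Conversion in either direction between $A$ and this system has depth at most $dk$. The length and all sizes are $O(r^ks)$, and only gates of $C$, copies and constants are used.

*Proof.* For $0\le j\le k$, a *$j$-state* is the string in layer $dj$ of $C$ when the input is some $k$-expression. Its value is the output obtained by running the remaining layers. Applying the next $d$ layers *advances* a $j$-state to a $(j+1)$-state of the same value.

A *$j$-form* is a labelled complete $r$-ary tree of height $j$ with a $j$-state at each leaf. Its value is found by applying the labelled operations, which must be defined, to the values of the leaves. A $0$-form is a single input to $C$, hence a $k$-expression. A $k$-form is also a $k$-expression, since its leaves are outputs of $C$. Thus $k$-forms and $0$-forms are the same objects, with the same values.

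A codeword for $a$ is a tuple $(w_0,\dots,w_{k-1})$ in which each $w_j$ is a $j$-form of value $a$.

To apply $f$ to codewords for $a_1,\dots,a_r$, do the following for all $j<k$ in parallel. Take the $j$-forms of the $r$ operands, advance all their leaves, and attach the resulting trees to a new root labelled $f$. This takes $d$ layers and produces a $(j+1)$-form of value $f(a_1,\dots,a_r)$. It becomes component $j+1 \bmod k$ of the output, which is therefore a codeword for the result. The size is $O(\sum_{j<k}r^{j+1}s)=O(r^ks)$.

To decode, apply $C$ to $w_0$. To encode $a$, run $C$ on the expression whose leaves are all $a$ and whose labels are all "copy". Place the resulting $j$-state at every leaf of $w_j$, and label its inner nodes "copy". $\square$

We need evaluators whose depth does not grow with $k$. We use three known results.

* **(F1)** [8] A depth-2 network with at most $N$ inputs, arbitrary first-layer weights, and integer output weights of total absolute value at most $N$ is equivalent to a depth-2 network with size and weights $N^{O(1)}$.
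* **(F2)** [10] Every threshold function of $N$ variables is a sum of $N^{O(1)}$ functions $[U=0]$, where $U$ is an integer affine form.
* **(F3)** [18] The quotient $\lfloor X/Y\rfloor$ of binary integers is in $\widehat{LT}_3$, and the product of $n$ binary $n$-bit integers is in $\widehat{LT}_4$.

The next lemma is the multiplier of [18], extended to higher degrees and arbitrary moduli.

**Lemma 2** Let $P$ be an integer polynomial of degree at most $e$ in $m$ Boolean variables, and let $M\ge2$. The binary representation of $P\bmod M$ has a depth-3 network whose size and weights are bounded by a polynomial in $m+\log M$. This polynomial depends only on $e$.

*Proof.* The first layer computes the monomials $a_1,\dots,a_N$ with AND gates. Reduce their coefficients to $0\le c_i<M$, fix a bit position $j$, and put
$$S=\sum_i c_ia_i,\qquad S'=\sum_i (c_i\bmod 2^{j+1})\,a_i .$$
Bit $j$ of $S\bmod M$ equals
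$$\sum_{u=0}^{N-1}\ \sum_{h\in\mathbb Z}\ \big[uM\le S<(u+1)M\big]\cdot\big[(2h+1)2^j\le S'-uM<(2h+2)2^j\big].$$
Since $0\le S'<N2^{j+1}$, only $O(N)$ values of $h$ can occur for each $u$. The bit is therefore a signed sum of $O(N^2)$ products of two threshold functions of the $a_i$.

By (F2), each such product is a sum of polynomially many terms $[U=0][V=0]$. If the integer $B$ exceeds $\max|U|$, then
$$[U=0][V=0]=[U+BV\ge0]-[U+BV\ge1].$$
So the bit is a signed sum of polynomially many threshold functions of the $a_i$, and (F1) supplies the other two layers. $\square$

For a finite ring, *binary notation* means fixing a decomposition of the additive group into cyclic groups and writing each coordinate in binary.

**Theorem 1**

1. Every ring $R$ with $|R|\le2^n$ has a number system in which $\sum_{i=1}^n x_iy_i$ is computed by a small network of depth 1. Hence so are addition, subtraction, multiplication, multiply-add and iterated addition of $n$ terms. Conversion to and from binary is in $\widehat{LT}_3$.
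2. For every $M\le2^n$, the ring $\mathbb Z_M$ has another number system in which the product of $n$ operands, and hence $X^n$, is computed by a small network of depth 1. Conversion to and from binary is in $\widehat{LT}_8$.

*Proof.* (1) Take $r=2n$. A node with label bit $b$ has value $bx_1+(1-b)\sum_i x_iy_i$. A leaf is a linear form in its bits, with coefficients in $R$. The value of a 3-expression is thus a polynomial of degree at most 15 in the input bits, with coefficients in $R$. Lemma 2, applied to each cyclic coordinate, gives a small 3-evaluator of depth 3. Apply Lemma 1 with $k=3$ and $d=1$. The other operations arise by fixing some operands to codewords for $0$ and $\pm1$.

(2) The value of a $k$-expression over "copy" and "product" is the product of those leaves that no copy node discards. One layer replaces the discarded leaves by 1. Four more multiply the leaves by (F3), and three reduce the product modulo $M$ by Lemma 2. This evaluator has depth 8, and it is small whenever $r^k$ is polynomial. Take $r=n$ and $k=8$ in Lemma 1. $\square$

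The ring $\mathbb Z_{2^{2n}}$ in part 1 covers the exact product of two $n$-bit integers.

The codewords so far have length a large power of $n$. To shorten them, we need an evaluator whose depth and size exponent are both independent of the degree. Evaluation and interpolation, as in Toom–Cook multiplication, provide one.

**Lemma 3** For every $\varepsilon>0$ there is a depth $D$ with the following property. Every fixed polynomial $P$ with nonnegative integer coefficients can be evaluated on nonnegative $O(n)$-bit integers by a small network of depth $D$ and size $O(n^{1+\varepsilon})$. The constant in the size may depend on $P$.

*Proof.* We may assume that $n$ is large. Let the arguments $x_1,\dots,x_m$ have $N=\Theta(n)$ bits, and let $e\ge1$ bound the degree of $P$. Fix an integer $t$ and put $b=\lceil N^{1/t}\rceil$. Write
$$x_i=A_i(2,2^b,\dots,2^{b^{t-1}}),$$
where $A_i$ has degree less than $b$ in each of its $t$ variables and has the bits of $x_i$ as coefficients.

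The polynomial $B=P(A_1,\dots,A_m)$ has degree less than $eb$ in each variable, and its coefficients lie between $0$ and $P(N,\dots,N)$. Choose a prime $p=n^{O(1)}$ exceeding both $eb$ and $P(N,\dots,N)$. It suffices to find $B$ modulo $p$.

Evaluate the $A_i$ modulo $p$ on the grid $\{0,\dots,eb-1\}^t$, one variable at a time. Apply $P$ at each of the $O(n)$ grid points. Then interpolate, again one variable at a time.

Each of the $2t$ linear stages computes $O(n)$ linear forms modulo $p$, each in $O(b\log n)$ bits. By Lemma 2, such a form has depth 3 and size $O((b\log n)^c)$, where $c\ge2$ is an absolute constant. Each application of $P$ has depth 3 and polylogarithmic size, by the same lemma.

It remains to compute $B(2,2^b,\dots,2^{b^{t-1}})$. The coefficients have $O(\log n)$ bits, and at most $e^t$ of them multiply the same power of 2. They can therefore be packed, by wiring alone, into $O(\log n)$ summands of $O(n)$ bits.

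Cut these summands into blocks of $w=\lceil\log n\rceil$ bits, and add corresponding blocks by Lemma 2. Each block sum has at most $2w$ bits, so the even and odd block sums concatenate into two integers. Add these with a $b$-ary carry-lookahead tree, of depth $O(t)$ and size $O(nb^2)$.

The total depth is $O(t)$, independently of $P$, and the size is $n^{1+c/t}(\log n)^{O(1)}$. Take $t>c/\varepsilon$. $\square$

**Theorem 2** Fix $\varepsilon>0$. For every $M\le2^n$, the ring $\mathbb Z_M$ has a number system of length $O(n^{1+\varepsilon})$ in which addition, subtraction and multiplication have small networks of depth 1 and size $O(n^{1+\varepsilon})$. Conversion to and from binary has constant depth and size $O(n^{1+\varepsilon})$.

*Proof.* Let $D$ be as in Lemma 3 and put $k=3D+2$. A $k$-expression has only a constant number of labellings. We treat all of them in parallel and select the right result with two final layers.

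Fix a labelling, and write $x-y$ as $x+(M-1)y$. The value of the expression is $T\bmod M$, where $T$ is a fixed polynomial with nonnegative coefficients in the leaves and $M-1$. Thus $T<2^N$ for some $N=O(n)$.

We reduce $T$ by Barrett's method [2]. With $c=\lceil 2^{N+n}/M\rceil$ we have $0\le Tc/2^{N+n}-T/M<1/M$. So $Q=\lfloor T/M\rfloor$ is obtained by discarding the low $N+n$ bits of $Tc$. The low $n$ bits of $T+(2^n-M)Q$ then give $T\bmod M$.

These three applications of Lemma 3, followed by the selection, form a $k$-evaluator of depth $k$. Apply Lemma 1. $\square$

We turn to division, and to arithmetic with rounding.

**Definition 3** For $\circ\in\{+,-,\times,/\}$, the operands $x,y$ are *admissible* if $|x|,|y|\le2^n$ and, in the case of division, $|y|\ge2^{-n}$.

There are two obstacles. If every operation rounds, our evaluators spend several layers per level. If instead each component of a codeword rounds on its own schedule, the components can drift apart, and the codeword loses its value. We need one schedule that rounds neither too often nor too rarely along *every* path of an unknown computation. A one-sided form of Krieger's marker lemma [13] provides it.

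**Lemma 4** For each $L\ge2$ there are $H\ge L$ and a marking rule for sequences $(c_i)$ of colors from $\{1,\dots,2^L\}$, which decides whether to mark position $i$ from $c_i,\dots,c_{i+H}$ alone. Suppose that any $L$ consecutive colors are distinct. Then, among the positions where the rule applies, marks are at least $L$ apart, and any $2L-1$ consecutive positions contain a mark.

*Proof.* Extend the sequence in both directions by repeating its first and last $L$ colors. For $\gamma=1,\dots,2^L$ in turn, select each position of color $\gamma$ that has no previously selected position at distance less than $L$.

Positions of equal color are at least $L$ apart, and hence so are the selected positions. Every position is within $L-1$ of a selected one. By induction on $\gamma$, selection depends only on the colors within distance $L2^L$. Put $H=2L2^L$, and mark $i$ when $i+L2^L$ is selected. $\square$

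**Theorem 3** There is a number system for a finite set of rationals with the following properties.

1. For each $\circ\in\{+,-,\times,/\}$, a small network of depth 1 maps codewords for admissible $x,y$ to a codeword whose value is within $2^{-n}$ of $x\circ y$.
2. Small networks of constant depth convert every multiple of $2^{-n}$ in $[-2^n,2^n]$ from binary to a codeword of that value, and convert every codeword to binary with error at most $2^{-n}$.

*Proof.* Put $L=17$, take $H$ from Lemma 4, and set
$$\Lambda=2^{3n+4},\qquad p=(H+1)(3n+4)+H,\qquad \eta=\Lambda^H2^{-p}.$$
Then $p=O(n)$ and $H\eta\le2^{-n-1}$.

*Records.* A record is a complete binary tree of height $H$. It has a color at every node, an arithmetic operation at every inner node, and a pair of integers, read as a fraction, at every leaf. The value of a node is the exact value of its subtree, and the value of the record is that of its root.

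The *initial record* of a multiple $x$ of $2^{-n}$ in $[-2^n,2^n]$ has one leaf $(2^nx,2^n)$ and all other leaves $(0,1)$. All its operations are $+$, and a node at depth $j$ has color $1+(j\bmod L)$.

Two records with admissible values are *combined* under $\circ$ as follows.

1. Attach them to a new root labelled $\circ$. Give the root the least color not used by the $2^L-2$ nodes at depths $1,\dots,L-1$.
2. At each node of depth $H$, compute a fraction from its two children by the usual formulas, without cancelling. Delete the children.
3. At each node of depth $H$, apply Lemma 4 to the colors on its path up to the root. If the node is marked, replace its fraction $(a,b)$ by $(a',2^p)$, where $a'$ is $2^pa/b$ truncated toward zero.

Let $A$ consist of the initial records and all records obtained from them by repeated combination.

*Accuracy.* When an inner node is created, the values $x_0,y_0$ of its children are admissible. On the box $|x-x_0|,|y-y_0|\le2^{-n-1}$, its operation is defined, is bounded by $2^{2n+2}$, and is $\Lambda$-Lipschitz in the maximum norm.

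We claim that step 3 changes the value of a node at height $h$ by at most $\Lambda^h2^{-p}\le\eta$. Use induction on the construction of the record and, within one combination, on $h$. The claim is clear at the leaves. A node remains an inner node through at most $H$ executions of step 3, and no other step changes values. Its children therefore stay within $H\eta$ of $x_0,y_0$, both before and after the current step. They lie in the box, so the Lipschitz bound proves the claim.

Hence all operations are defined, and the new root has value within $\eta\le 2^{-n}$ of $x\circ y$.

*Length.* Initial fractions have $O(n)$ bits. So do rounded ones, because their values are bounded by $2^{2n+2}$. Unfold the whole construction of a record into one tree, keeping the deleted nodes. Any $L$ consecutive colors on an upward path are distinct. By Lemma 4, every downward path from a leaf of the record meets a marked node or an initial leaf within $2L-2$ steps. An exact operation turns $\lambda$-bit fractions into a fraction of $2\lambda+O(1)$ bits. So all fractions have $O(n)$ bits, and the records in $A$ can be written as strings of a common length $O(n)$. We write integers in two's complement.

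*An $L$-evaluator.* The labels of an $L$-expression over $A$, together with the colors and operations inside its records, occupy a constant number of bits. Treat all valid settings of these bits in parallel, and select the result with two final layers.

For a fixed setting, all colors, marks and operations are fixed. Each leaf of the result is computed from leaves of the given records by a fixed tree of operations. Every path of this tree has at most $L$ newly evaluated nodes, and by Lemma 4 at most one of them is marked. The computation therefore consists of exact operations, then one round of truncations, then more exact operations.

In each exact stage, the numerators and denominators are polynomials of bounded degree in the available bits. Lemma 2, with $M$ a sufficiently large power of 2, computes them in three layers. A truncation takes absolute values, divides, and restores the sign. This takes nine layers by Lemma 2 and (F3). The total depth is $3+9+3+2=L$.

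Lemma 1 with $k=L$ and $d=1$ now gives a number system for $A$. Assigning to each codeword the value of its record proves part 1.

For part 2, an initial record is obtained from a binary number by wiring, and is then encoded by Lemma 1. In the other direction, recover the record by Lemma 1, compute the fraction at its root by Lemma 2, and divide by (F3). $\square$

Theorem 3 bounds the error of each operation. It does not produce the exactly truncated quotient $\mathrm{DIV}_k$ of [18].

Lemma 1 also applies to ordinary logic gates, if we let $k$ grow like $\log n$.

**Definition 4** *Boolean depth* refers to polynomial-size circuits of AND, OR and NOT gates of fan-in at most 2. The class $\mathrm{NC}^1$ consists of the functions of Boolean depth $O(\log n)$. The class $\mathrm{GapNC}^1$ consists of the integer functions computed from input bits and the constants $0,\pm1$ by polynomial-size, depth-$O(\log n)$ circuits of binary $+$ and $\times$ gates.

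Small networks of constant depth can be simulated in $\mathrm{NC}^1$. Jung [12] proved that the binary representation of every $\mathrm{GapNC}^1$ function has Boolean depth $O(\log n\log^*n)$.

**Theorem 4** For every $M\le2^n$, the ring $\mathbb Z_M$ has number systems of polynomial length in which, respectively:

1. multiplication has Boolean depth $O(1)$;
2. addition, subtraction and multiplication all have Boolean depth $O(\log^*n)$;
3. each of these three operations is a single layer of unbounded fan-in AND and OR gates, applied to input bits and their negations.

Moreover, the depth in part 2 can be made $O(1)$ for all $M$, with conversion to binary in $\mathrm{NC}^1$, if and only if $\mathrm{GapNC}^1\subseteq\mathrm{NC}^1$.

*Proof.* Take $r=2$ and let $k$ be the least even integer with $k\ge\log n$, so that $r^k=O(n)$.

(1) The evaluator of Theorem 1(2) is small and has depth 8. It therefore has Boolean depth $O(k)$, and Lemma 1 applies with $d=O(1)$.

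(2) Evaluate the expression over the integers. A leaf is $\sum_i2^ix_i$, and an inner node is a fixed polynomial in its children and its label bits. The value is thus a $\mathrm{GapNC}^1$ function. Jung's theorem, followed by Lemma 2 for the reduction modulo $M$, gives an evaluator of Boolean depth $dk$ with $d=O(\log^*n)$. Apply Lemma 1.

(3) Cut that evaluator into $k/2$ slices of depth $2d$. Each output of a slice depends on at most $2^{2d}=O(\log n)$ inputs of the slice, so it has a disjunctive normal form of polynomial size. This gives an evaluator with $k$ layers of the required kind. Apply Lemma 1 with one layer per operation.

If $\mathrm{GapNC}^1\subseteq\mathrm{NC}^1$, the proof of (2) gives $d=O(1)$ and conversions in $\mathrm{NC}^1$.

Conversely, a $\mathrm{GapNC}^1$ function of $m$ bits has absolute value below $2^{n-1}$ for some $n=m^{O(1)}$. Use the assumed system for $M=2^n$. Let each input bit select between fixed codewords for 0 and 1, replace each arithmetic gate by its constant-depth circuit, and convert the output to binary. This computes the function in Boolean depth $O(\log m)$. $\square$

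It remains to show that redundancy cannot be avoided. The following parameter measures how finely a ring splits into residues.

**Definition 5** For a finite ring $R$, let $q(R)$ be the least $q$ such that the left ideals of index at most $q$ have intersection $\{0\}$. Thus $q(\mathbb Z_M)$ is the largest prime power dividing $M$.

**Definition 6** A depth-2 network has *output cost* at most $W$ if it has at most $W$ output gates, each with integer weights and threshold of total absolute value at most $W$. The first-layer weights are unrestricted.

For $F:R^3\to\mathbb R$, let $\|F\|$ be the least value of $\sum_i|\lambda_i|$ over all expansions
$$F(x,y,z)=\sum_i\lambda_i\,a_i(x,z)\,b_i(y),\qquad |a_i|,|b_i|\le1.$$
This is a norm, and it satisfies $\max|F|\le\|F\|$ and $\|FG\|\le\|F\|\,\|G\|$. The next lemma is a form of the communication bounds for threshold gates in [8, 16].

**Lemma 5** Let $|R|\le2^n$. Fix any one bit string for each element of $R$, and feed the strings for $x,y,z$ to a depth-2 network of output cost at most $W$. Then each output bit is $[F>0]$ for some $F$ with $|F|\ge1$ everywhere and $\|F\|\le5nW$.

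*Proof.* A first-layer gate compares a function of $(x,z)$ with a function of $y$, and the latter takes at most $2^n$ values. After replacing values by ranks, the gate is $[\alpha(x,z)>\beta(y)]$ for integers $\alpha,\beta$ of $n+1$ bits. This equals
$$\sum_{j=0}^{n}[\alpha\text{ and }\beta\text{ agree above bit }j]\,[\alpha_j=1]\,[\beta_j=0].$$
An equality $[u=v]$ is the average of $\sigma(u)\sigma(v)$ over all sign functions $\sigma$. Each term therefore has norm at most 1, and the gate has norm at most $n+1$.

For an output gate $[\sum_iw_iG_i\ge\theta]$, take $F=2(\sum_iw_iG_i-\theta)+1$. Its values are odd integers, and $\|F\|\le2W(n+1)+1\le5nW$. $\square$

Write $q=q(R)$. By minimality of $q$, some element $g\ne0$ lies in every left ideal of index less than $q$. Any notation must distinguish $v$ from $v+g$, and the next lemma shows that this alone is expensive. Over a field it is the mixing property of universal hashing [15].

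**Lemma 6** Let $S\subseteq R$ have density $\rho>0$. Suppose that $F\ge1$ whenever $xy+z\in S$, and $F\le-1$ whenever $xy+z\in S+g$. Then $\|F\|\ge\sqrt{2\rho q}$.

*Proof.* The sets $S$ and $S+g$ are disjoint. Put $\varphi=1_S-1_{S+g}$. For uniform $x,y,z$ we have $\mathbb E[F\cdot\varphi(xy+z)]\ge2\rho$.

Expand $\varphi=\sum_\psi\hat\varphi(\psi)\psi$ in additive characters. Then $\sum_\psi|\hat\varphi(\psi)|^2=2\rho$, and $\hat\varphi(\psi)=0$ whenever $\psi(g)=1$.

The set $I_\psi=\{w:\psi(xw)=1\text{ for all }x\}$ is a left ideal, and $\mathbb E_x\psi(xw)=[w\in I_\psi]$. If $\hat\varphi(\psi)\ne0$, then $g\notin I_\psi$, so $I_\psi$ has index at least $q$.

For $|a|,|b|\le1$, the Cauchy–Schwarz inequality and Parseval's identity in $z$ give
$$\begin{aligned}
\big|\mathbb E\,a(x,z)b(y)\varphi(xy+z)\big|^2
&\le\sum_\psi|\hat\varphi(\psi)|^2\ \mathbb E_x\big|\mathbb E_y\,b(y)\psi(xy)\big|^2\\
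&\le\sum_\psi|\hat\varphi(\psi)|^2\ \Pr_{y,y'}[y-y'\in I_\psi]\ \le\ \frac{2\rho}{q}.
\end{aligned}$$
Hence $2\rho\le\|F\|\sqrt{2\rho/q}$. $\square$

**Theorem 5** Let $|R|\le2^n$ and $q=q(R)$.

1. In every nonredundant number system for $R$, a depth-2 network for $xy+z$ has output cost at least $(q/(25n^2))^{1/3}$, and no depth-1 network exists.
2. In some nonredundant system, $xy+z$ has a depth-2 AND–OR circuit of size $O(nq^4)$.

Consequently, the optimal depth of small multiply-add networks over all nonredundant systems is 2 if $q$ is polynomially bounded in $n$, and 3 otherwise.

*Proof.* (1) For each $v$, the codewords of $v$ and $v+g$ differ somewhere. If the output cost is $W$, there are at most $2W$ choices for a position and the direction of the difference. One choice therefore serves a set $S$ of density at least $1/(2W)$. Applying Lemmas 5 and 6 to that output bit, negated if necessary, gives $5nW\ge\sqrt{q/W}$.

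For depth 1, fix $y=1$ and let $h(x+z)$ be an output bit. The sets $\{z:h(x+z)=1\}$ are nested, because the bit is a single threshold gate. They are also translates of one another, so they are all equal and $h$ is constant. This cannot hold for every bit of a number system.

(2) Choose left ideals of index at most $q$, one at a time, so that each strictly shrinks the intersection. After at most $n$ choices the intersection is $\{0\}$. Represent $x$ by the bits $[xv=w]$, for every chosen ideal $I$ and all $v,w\in R/I$. The bits with $v=1+I$ determine $x$. Finally,
$$[(xy+z)v=w]=\bigvee_{a,b\in R/I}[yv=a]\wedge[xa=b]\wedge[zv=w-b].$$

Depth 3 is always attained in binary notation, by Lemma 2. $\square$

The lower bound survives a moderate amount of redundancy. To show this, we combine several output bits with the polynomials used by Beigel, Reingold and Spielman [3] and by Fortnow and Reingold [6].

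**Lemma 7** Let $t,B\ge2$, and suppose that $|F_i|\ge1$ everywhere and $\|F_i\|\le B$ for $i=1,\dots,t$. For every $\chi:\{\pm1\}^t\to\{\pm1\}$ there is a function $G$ such that
$$G\cdot\chi(\operatorname{sgn}F_1,\dots,\operatorname{sgn}F_t)\ge1,\qquad \log\|G\|\le O(t\log t\,\log^2B).$$

*Proof.* Put $m=\lceil\log B\rceil$, $h=\lceil\log_9(3t)\rceil$ and $N(u)=\prod_{j=0}^m(u+2^j)^{2h}$. For $1\le u\le B$ we have
$$N(u)\ge1,\qquad 0\le N(-u)\le9^{-h}N(u).$$
Indeed, $|u-2^j|/(u+2^j)$ is always at most 1, and it is at most $1/3$ for $j=\lfloor\log u\rfloor$. Define
$$G=2\sum_{\sigma\in\{\pm1\}^t}\chi(\sigma)\prod_{i=1}^tN(\sigma_iF_i).$$
The product with $\sigma_i=\operatorname{sgn}F_i$ is at least 1. The other products together are at most $(1+9^{-h})^t-1<1/2$ times as large. This proves the first inequality. The second follows from $\|G\|\le2^{t+1}(3B)^{2h(m+1)t}$. $\square$

**Theorem 6**

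1. Let $|R|\le2^n$. Suppose that $xy+z$ has a depth-2 network of output cost at most $W$, in a system with at most $K$ codewords per element. Then $\log q(R)=O(K\log(2K)\log^2(nW))$.
2. Suppose that a small depth-2 network receives $x,y\in\mathbb Z_{2^n}$ in any notation, and outputs $K$ binary numbers whose sum, with fixed signs, is $xy$ modulo $2^n$. Then $K=\Omega(n/\log^4n)$.

*Proof.* (1) Put $t=2K$. Any $t$ or fewer distinct strings can be told apart using at most $t$ positions: keep adding a position that splits a class of strings not yet distinguished.

Choose $t$ output positions independently at random, and choose a random function $\chi$ of those bits. For each $v$, with probability at least $W^{-t}2^{-t}$, the function $\chi$ is $+1$ on all codewords of $v$ and $-1$ on all codewords of $v+g$. Some choice therefore works for a set $S$ of density at least $(2W)^{-t}$. Lemmas 5, 7 and 6 give
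$$\log q-t\log(2W)\le O\big(t\log t\,\log^2(nW)\big),$$
which implies the claim.

(2) Here $q=2^n$ and $g=2^{n-1}$, and we may assume that $K\le n$ and $n$ is large. Complement the $n$ low bits of each negatively signed summand. Append $z$, plus the constant needed to correct for these complements, as one more summand. Its bits, written as $\pm1$-valued functions, have norm at most 1. We now have $K+1$ numbers whose sum is $xy+z$ modulo $2^n$.

Keep only the leading $s=\lceil\log(4K+4)\rceil$ of the $n$ bits of each, setting the rest to zero. The resulting sum $v'$ falls short of $xy+z$ by less than $2^{n-2}$, modulo $2^n$. Let $S=[2^{n-2},2^{n-1})$. The leading bit of $v'\bmod 2^n$ is 0 when $xy+z\in S$, and it is 1 when $xy+z\in S+g$.

This bit is a function of $t=(K+1)s$ bits. Lemmas 5, 7 and 6, with $\rho=1/4$, give $n=O(t\log t\,\log^2n)=O(K\log^4n)$. $\square$

One layer of AND gates already writes a binary product as a sum of $n$ numbers. By part 2, a second layer can reduce their number by at most a polylogarithmic factor. In particular, no small depth-2 network multiplies in carry-save or binary signed-digit form, so these classical kinds of redundancy cannot replace the one in Theorem 1.

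Theorems 5 and 6(1) treat multiply-add as a single operation. We leave open whether a nonredundant system for $\mathbb Z_{2^n}$ can have one small depth-2 network for addition and another for multiplication.

## References

[1] A. Avizienis. Signed-digit number representations for fast parallel arithmetic. *IRE Trans. Electronic Computers*, EC-10:389–400, 1961.

[2] P. Barrett. Implementing the Rivest Shamir and Adleman public key encryption algorithm on a standard digital signal processor. *CRYPTO '86*, pages 311–323.

[3] R. Beigel, N. Reingold, and D. Spielman. PP is closed under intersection. *J. Comput. System Sci.*, 50:191–202, 1995.

[4] D. J. Bernstein and J. P. Sorenson. Modular exponentiation via the explicit Chinese remainder theorem. *Math. Comp.*, 76:443–454, 2007.

[5] S. Cotofana and S. Vassiliadis. Signed digit addition and related operations with threshold logic. *IEEE Trans. Computers*, 49:193–207, 2000.

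[6] L. Fortnow and N. Reingold. PP is closed under truth-table reductions. *Information and Computation*, 124:1–6, 1996.

[7] H. L. Garner. The residue number system. *IRE Trans. Electronic Computers*, EC-8:140–147, 1959.

[8] M. Goldmann, J. Håstad, and A. Razborov. Majority gates vs. general weighted threshold gates. *Computational Complexity*, 2:277–300, 1992.

[9] A. Hajnal, W. Maass, P. Pudlák, M. Szegedy, and G. Turán. Threshold circuits of bounded depth. *J. Comput. System Sci.*, 46:129–154, 1993.

[10] K. A. Hansen and V. V. Podolskii. Exact threshold circuits. *IEEE Conf. Computational Complexity*, pages 270–279, 2010.

[11] H. D. L. Hollmann, R. Rietman, S. de Hoogh, L. M. G. M. Tolhuizen, and P. Gorissen. A multi-layer recursive residue number system. arXiv:1801.07561, 2018.

[12] H. Jung. Depth efficient transformations of arithmetic into Boolean circuits. *Fundamentals of Computation Theory*, LNCS 199, 1985.

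[13] W. Krieger. On the subsystems of topological Markov chains. *Ergodic Theory Dynam. Systems*, 2:195–202, 1982.

[14] C. E. Leiserson and J. B. Saxe. Retiming synchronous circuitry. *Algorithmica*, 6:5–35, 1991.

[15] Y. Mansour, N. Nisan, and P. Tiwari. The computational complexity of universal hashing. *Theoret. Comput. Sci.*, 107:121–133, 1993.

[16] N. Nisan. The communication complexity of threshold gates. In *Combinatorics, Paul Erdős is Eighty*, vol. 1, pages 301–315, 1993.

[17] K. K. Parhi and D. G. Messerschmitt. Pipeline interleaving and parallelism in recursive digital filters, Part I. *IEEE Trans. Acoust. Speech Signal Process.*, 37:1099–1117, 1989.

[18] K.-Y. Siu and V. Roychowdhury. Optimal depth neural networks for multiplication and related problems. *Advances in Neural Information Processing Systems 5*, 1992. Full version in *SIAM J. Discrete Math.*, 7:284–292, 1994.

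[19] P. M. Spira. The time required for group multiplication. *J. ACM*, 16:235–243, 1969.

[20] S. Winograd. On the time required to perform addition. *J. ACM*, 12:277–285, 1965.

[21] S. Winograd. On the time required to perform multiplication. *J. ACM*, 14:793–802, 1967.

[22] A. C. Yao. The entropic limitations on VLSI computations. *ACM Symp. Theory of Computing*, pages 308–311, 1981.
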